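# Identity and Random Features Are Stronger Together: Optimal Embedding Sizes for Graph Reconstructability

Claude

*Autonomous unpublished manuscript*

The source paper, called the GRNN paper below, compares feature initializations by the embedding dimension that keeps GCN, GIN and GRNN graph reconstructable. It reports $O(|V|)$ for identity features and $O(\log|V|)$ for nearly orthogonal random features (NORF). We ask which features are more economical when the network is also optimized and the embedding is measured in bits.

Below logarithmic depth, the two are asymptotically equally expensive, and both cost twice the centralized optimum. Used together, they nearly halve the embedding after only $\Theta(\log\log|V|)$ layers.

## A Proofs

### A.1 Notations

Table 1: Notations

| symbol | description | symbol | description |
|---|---|---|---|
| $G(V,E)$ | Input graph, $V=[n]$ | $D$ | Degree bound, fixed, $D\ge3$ |
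| $L$ | Number of layers | $b$ | Bits per embedding |
| $\mathbf h_v$ | Final embedding of $v$ | $S$ | Score of two embeddings |
| $N(v)$ | Neighbors of $v$ | $B_r(v)$ | Ball of radius $r$, with fewer than $D^{r+1}$ nodes |
| $\mathbb T$ | Infinite $D$-regular tree | $W_r(uv)$ | $B_r(u)\cup B_r(v)$ |
| $s$ | $D^{L+2}$ | w.h.p. | With probability $1-o(1)$ |

Logarithms are binary, and $n\to\infty$ along an arbitrary sequence. Implied constants may depend on $D$ and on fixed parameters such as $\varepsilon$.

### A.2 Summary of Theoretical Results

Table 2: The optimal value of $b/\log n$, up to $o(1)$, with identity features (IF), random features (RF), and both. Entries marked $\le$ are upper bounds. Every entry is at least $D/2$.

| depth $L$ | IF | RF | IF+RF |
|---|---|---|---|
| $1\ll L\ll\log\log n$ | $D$ | $D$ | $D$ |
| $\log\log n\ll L\ll\log n$ | $D$ | $D$ | $\lfloor D/2\rfloor+1$ |
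| $L\gg\log n$ | $\le\lfloor D/2\rfloor+1$ | $\le D/2+1$ | $\le\lfloor D/2\rfloor+1$ |
| $L=(\log n)^{\omega(1)}$, $D\ge4$ | $\le\lfloor D/2\rfloor+1$ | $D/2$ | $D/2$ |

The three columns follow from Theorems 1, 2 and 3. The lower bounds hold for every architecture.

The two kinds of features play different roles. An identity is unique with $\log n$ bits, whereas a random name needs $2\log n$ bits to avoid collisions. To save space, each node must use one identity for several of its edges. We show that this forces the network to solve the sinkless orientation problem of distributed computing, which can be done quickly only with randomness.

### A.3 Detailed discussions

We allow arbitrary measurable AGGREGATE and COMBINE functions, which may depend on $n$ and $D$. Hidden states are unrestricted. After $L$ layers, $\mathbf h_v$ depends only on the rooted ball $B_L(v)$ with its features. Conversely, when the features are distinct, $L+1$ layers can compute any function of this ball. They can therefore simulate any $L$-round algorithm in the distributed LOCAL model (Loukas, 2020).

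With IF, node $i$ receives the one-hot vector of its *identity* $i\in[n]$. With RF, the nodes receive independent samples from one atomless distribution, such as the uniform distribution on the sphere used for NORF. Such a sample supplies unlimited independent random bits.

**Definition 1.** *A GNN is reconstructable with $b$ bits if its last layer takes values in a fixed set of at most $2^b$ vectors and there is a real-valued score $S$ with the following property. On every graph on $[n]$ of maximum degree at most $D$, with probability at least $1/2$,*
$$S(\mathbf h_v,\mathbf h_u)>S(\mathbf h_v,\mathbf h_w)\quad\text{for all }v,\ u\in N(v),\ w\notin N(v)\cup\{v\}.\tag{1}$$

When $S$ is the inner product, (1) is the criterion in Proposition 1 of the GRNN paper. Under (1), the embeddings and degrees determine the graph. There are $n^{Dn/2}2^{-O(n)}$ graphs or more, so $b\ge\frac D2\log n-O(1)$ at any depth (cf. Butler, 2009).

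Our upper bounds give distinct *names*, from a set of size $n^{O(1)}$, to the edges. Assign to the names fixed unit vectors in dimension $O(\log n)$ whose pairwise inner products are below $1/(2D^2)$ in absolute value. Let $\mathbf h_v$ be the sum of the vectors of the edges at $v$. Linked pairs then have inner product above $1/2$, and unlinked pairs below $1/2$. It therefore suffices to describe the names at each node with $b$ bits. A node whose description is too long outputs a default value.

Our lower bounds turn a GNN into the following object.

**Definition 2.** *Give the nodes of $\mathbb T$ i.i.d. inputs, each including a uniform real number for breaking ties. A rule of radius $r$ orients each edge $uv$ as a function of the inputs in $W_r(uv)$, and commutes with the automorphisms of $\mathbb T$.*

### A.4 Proof of Proposition 1

**Proposition 1.** *Under any rule of radius $r$, a given node*

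*(a) has outdegree $D$ with probability at least $2^{-D(4D+4)^r}$;*

*(b) has outdegree above $D/2$ with probability at least $D^{-2r-7}$.*

Part (a) is the round elimination bound of Brandt et al. (2016), in the style of Chang et al. (2018). We include it in the form we need.

*Proof.* (a) Call the probability $p$. If $r=0$, the edges at $v$ are i.i.d. given the input of $v$. Each points outward with overall probability $1/2$, so Jensen's inequality gives $p\ge2^{-D}$.

Let $r\ge1$ and $\delta>0$. Say that $v$ *claims* $uv$ if, given the inputs in $B_r(v)$, this edge points out of $v$ with probability below $\delta$. The edges at $v$ are independent given these inputs, so $v$ claims no edge with probability at most $p/\delta^D$. Both endpoints claim a given edge with probability at most $2\delta$.

Given the inputs in $B_r(u)\cap B_r(v)=W_{r-1}(uv)$, the two claims are independent, with probabilities $a_u$ and $a_v$. Define a rule of radius $r-1$ by pointing the edge toward the endpoint with the larger probability. The chance that $v$ claims the edge and it now points out of $v$ is at most
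$$\mathbb E\min(a_u,a_v)\le\sqrt{\mathbb E\,a_ua_v}\le\sqrt{2\delta}.$$
So the new rule has $p'\le p/\delta^D+D\sqrt{2\delta}$. Letting $\delta\downarrow p^{1/(D+1)}$ gives $p'\le2Dp^{1/(2D+2)}$. The bound follows by induction, since $\log 2D\le D$.

(b) Call the probability $p$. The mean outdegree is $D/2$, so the outdegree differs from $D/2$ with probability at most $(D+1)p$.

Resample the input of one node $w$. The reversed edges form a forest inside $B_{r+1}(w)$. If this forest has an edge, it has a leaf, whose outdegree differs from $D/2$ before or after the resampling. Hence some edge is reversed with probability at most $2D^{r+2}(D+1)p$.

Resampling all of $W_r(uv)$, one node at a time, reverses $uv$ with probability $1/2$. Thus $1/2\le2D^{2r+4}(D+1)p$, which gives the bound. □

### A.5 Proof of Proposition 2

The next proposition divides the bits of an embedding among the incident edges.

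**Proposition 2.** *Fix $\beta\le D$ and $0<\varepsilon<1/10$. Suppose a GNN with IF+RF and $L=o(\log n)$ is reconstructable with at most $\beta\log n$ bits. Then there are loads $\lambda(v,u)\ge0$ for adjacent $v,u\in\mathbb T$, computed equivariantly from i.i.d. inputs in $B_L(v)$, such that the following hold at a given node $v$, except with probability $n^{-\varepsilon+o(1)}$.*

*(i) $\sum_{u\in N(v)}\lambda(v,u)\le\beta+5D\varepsilon$.*

*(ii) $\max\{\lambda(v,u),\lambda(u,v)\}\ge1-3\varepsilon$ for all $u\in N(v)$.*

*(iii) If the GNN uses only RF, then $\lambda(v,u)+\lambda(u,v)\ge2-5\varepsilon$ for all $u\in N(v)$.*

*Proof.* Run the GNN on $\mathbb T$ with i.i.d. inputs $Z_w$, each consisting of a uniform identity $I_w\in[n]$ and an independent random feature. Call an event *rare* if its probability is at most $n^{-\varepsilon+o(1)}$. Note that $s=n^{o(1)}$, and put $\kappa=8sn^\varepsilon$.

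**Step 1: the identities stored in an embedding.** Let $J$ be the set of identities in $B_L(v)$. For each embedding value, start with the event $\Omega$ that $\mathbf h_v$ takes this value. While $\Pr(\Omega)\ge n^{-D-1}$, choose an inclusion-maximal $K\subseteq[n]$ with
$$\Pr(K\subseteq J\mid\Omega)\ge\kappa^{-|K|}.$$
Remove $\Omega\cap\{K\subseteq J\}$ from $\Omega$, and call it a *class* with *kernel* $K$.

Since $n^{-D-1}\kappa^{-|K|}\le\Pr(K\subseteq J)\le(s/n)^{|K|}$, we have $|K|\le2D+2$ for large $n$. Each step thus removes at least a $\kappa^{-2D-2}$ fraction of $\Omega$. The total number of classes is therefore at most $n^{\beta+(2D+2)\varepsilon+o(1)}$. The remainders have total probability at most $1/n$, and we merge them into one class $\bot$ with empty kernel.

Let $X_v$ be the class of $v$, and let $K(x)$ be the kernel of class $x$. Maximality gives
$$\Pr(i\in J\mid X_v=x)<1/\kappa\qquad(x\ne\bot,\ i\notin K(x)).\tag{2}$$
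If the GNN ignores identities, all kernels are empty, because $s/n<1/\kappa$.

**Step 2: neighbors share an identity or about $2\log n$ bits.** Fix an edge $vu$. Let $\pi(x)$ and $\pi(x,y)$ be the laws of $X_v$ and $(X_v,X_u)$. For classes $x,y\ne\bot$, write $S(x,y)$ for the score of their embeddings. Call such a pair *loose* if $K(x)\cap K(y)=\emptyset$ and
$$\frac{\pi(x,y)}{\pi(x)\pi(y)}\le n^{2-3\varepsilon},\qquad \Pr\big(S(\mathbf h_v,\mathbf h_u)\le S(x,y)\mid X_v=x\big)\ge n^{-\varepsilon}.\tag{3}$$
We claim that, for large $n$, the pair $(X_v,X_u)$ is loose with probability below $n^{-\varepsilon}$. Suppose not.

Put $m=\lfloor n/(s^2\log n)\rfloor$. Take independent copies $A_1,\dots,A_m,A'_1,\dots,A'_m$ of the tree $W_L(vu)$ with its inputs. Let $x_i$ and $y_j$ be the classes of $v$ in $A_i$ and $A'_j$. Set $F_{ij}=\pi(x_i,y_j)/(\pi(x_i)\pi(y_j))$ if all of the following hold, and $F_{ij}=0$ otherwise:

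- $(x_i,y_j)$ is loose;
- $S(\mathbf h_v,\mathbf h_u)\le S(x_i,y_j)$ in $A_i$;
- all identities on $A_i$ and $A'_j$ are distinct.

Then $F_{ij}\le n^{2-3\varepsilon}$, $\mathbb E[F_{ij}\mid A_i]\le1$ and $\mathbb E[F_{ij}\mid A'_j]\le1$.

Condition on a loose value of $(x_i,y_j)$. Every identity lies outside one of the two kernels. By (2), it occurs in the corresponding copy with probability at most $1/\kappa+s/n\le2/\kappa$. Each copy has at most $s$ nodes, so the two share an identity with probability at most $4s/\kappa=n^{-\varepsilon}/2$.

Unconditionally, a single copy repeats an identity with probability at most $s^2/n$. Together with (3), this gives
$$\mu:=\mathbb EF_{ij}\ge n^{-2\varepsilon}/2-2s^2/n\ge n^{-2\varepsilon}/3.$$
Moreover,
$$\operatorname{Var}\sum F_{ij}\le m^2n^{2-3\varepsilon}\mu+2m^3\mu=o(m^4\mu^2).$$
So $\sum F_{ij}\ge m^2\mu/2$ w.h.p.

Given $A_i$ and $A'_j$, another copy uses one of their identities with probability at most $4ms^2/n=o(1)$. By Markov's inequality, such pairs contribute less than $m^2\mu/2$ w.h.p. Thus w.h.p. some pair has $F_{ij}>0$ and uses identities that occur nowhere else.

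Keep the copies all of whose identities occur exactly once overall, and add the other elements of $[n]$ as isolated nodes with fresh features. This forest depends only on the identities, so its random features are i.i.d. given the forest. The pair just found violates (1). Hence some fixed forest violates (1) with probability $1-o(1)$, a contradiction. This proves the claim.

Given $X_v$, the score falls strictly below its own $n^{-\varepsilon}$-quantile with probability at most $n^{-\varepsilon}$. So the second condition of (3) rarely fails for $(X_v,X_u)$. Outside a rare event, therefore,
$$K(X_v)\cap K(X_u)\ne\emptyset\quad\text{or}\quad\log\frac{\pi(X_v,X_u)}{\pi(X_v)\pi(X_u)}>(2-3\varepsilon)\log n.\tag{4}$$

**Step 3: the loads.** Give the nodes independent uniform times, and condition on these times. Reveal the inputs of $B_{L+1}(v)$ in time order. For a finite-valued function $Y$ of these inputs, define
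$$c_w(Y)=\log\frac{\Pr(Y=y\mid Z_{\le w})}{\Pr(Y=y\mid Z_{<w})}\bigg|_{y=Y}.$$
The sum over $w$ telescopes to $-\log\Pr(Y=y)$ at $y=Y$.

Let $U_u$ be the set of nodes on the side of $u$ when the edge $vu$ is deleted, and let $U_v$ be the other side. Put
$$\lambda(v,u)=\max\Big\{0,\ \frac1{\log n}\sum_{w\in U_u}c_w(X_v)\Big\}.$$
The terms with $w\notin B_L(v)$ vanish, and the others depend only on the inputs and times in $B_L(v)$.

Given $Y$ and $Z_{<w}$, the input $Z_w$ has density $2^{c_w(Y)}$ with respect to its original law $\nu$. Thus, for every $g\ge0$,
$$\mathbb E\big[2^{-c_w(Y)}g(Y,Z_{\le w})\mid Y,Z_{<w}\big]\le\int g(Y,Z_{<w},z)\,d\nu(z).$$
Apply this to the nodes of a fixed set $U$ in reverse time order. If $Y'$ is a function of $Y$, then $g=2^{c_w(Y')}$ integrates to one, so
$$\mathbb E\,2^{-\sum_{w\in U}(c_w(Y)-c_w(Y'))}\le1.\tag{5}$$
For $w_0\in U$, taking an indicator at $w_0$ and $g=1$ elsewhere gives
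$$\mathbb E\big[\mathbf 1\{I_{w_0}\in K(X_v)\}\,2^{-\sum_{w\in U}c_w(X_v)}\big]\le(2D+2)/n.\tag{6}$$
By Markov's inequality, the sum in (5) is rarely below $-\varepsilon\log n$.

For (i), the bound on the number of classes shows that, outside a rare event,
$$-\log\pi(X_v)\le(\beta+(2D+3)\varepsilon+o(1))\log n.$$
Apply (5) with $Y=X_v$ and constant $Y'$, once with $U=\{v\}$ and once for each of the $D$ branches at $v$. Dropping $c_v(X_v)$ and taking positive parts then adds at most $(D+1)\varepsilon$ to the total load. This proves (i).

For (ii), suppose first that the kernels in (4) meet. A common element is the identity of some $w_0\in B_L(v)$. By (6) and a union bound over $w_0$, outside a rare event, $w_0\in U_u$ implies $\lambda(v,u)\ge1-\varepsilon$. In the same way, $w_0\in U_v$ implies $\lambda(u,v)\ge1-\varepsilon$.

Otherwise, the logarithm in (4) equals
$$\sum_w\big(c_w(X_v)+c_w(X_u)-c_w(X_v,X_u)\big).$$
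Apply (5) to $Y=(X_v,X_u)$, with $Y'=X_u$ on $U_u$ and with $Y'=X_v$ on $U_v$. Outside a rare event, the displayed sum is at most $(\lambda(v,u)+\lambda(u,v)+2\varepsilon)\log n$. So the two loads total at least $2-5\varepsilon$, which proves (ii). With RF alone only this case occurs, which proves (iii). □

### A.6 Proof of Proposition 3

**Proposition 3.** *The edges can be partitioned into trails of length $O(1)$ so that each node lies on at most $\lfloor D/2\rfloor+1$ trails. This takes $O(\log n)$ layers with IF, and w.h.p. $O(\log\log n)$ layers with IF+RF.*

*Proof.* We use two published algorithms.

- A maximal independent set in a bounded-degree graph takes $O(\log^*n)$ rounds (Linial, 1992).
- Any multigraph can be oriented so that each node of degree at least three has an outgoing edge. This takes $O(\log n)$ deterministic rounds, or $O(\log\log n)$ randomized rounds w.h.p. (Ghaffari & Su, 2017; Ghaffari et al., 2017, Corollary 2.3).

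Initially each edge is a trail. In a *phase*, every node holding at least three trail ends becomes *active*, selects three ends, and joins two of them. A node of degree $d\ge1$ makes $\lfloor(d-1)/2\rfloor$ joins in total, so it finally lies on at most $\lfloor d/2\rfloor+1$ trails. It remains to carry out one phase while increasing lengths by only a constant factor.

Form a multigraph whose edges are the current trails with ends. Active nodes have degree three, and each unselected end is a separate leaf. In the subgraph on the active nodes, choose a maximal set of centers at pairwise distance at least seven. Assign each active node to its nearest center, breaking ties by identity.

The resulting parts are connected and have bounded size. Each has at least four nodes, unless it is a whole component of this subgraph with at most three nodes. In such small components, join arbitrarily.

In a part with $t\ge4$ nodes, fix a spanning tree. There are $t+2\ge6$ half-edges outside the tree. Group six of them into two virtual nodes of degree three, treat the other non-tree half-edges as leaves, and run the orientation algorithm. Each virtual node selects an outgoing half-edge as a *gate*. Every such part now has two gates, and no edge has gates at both ends.

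Along the tree path $Q$ between the gates, join ends so that a trail runs from gate to gate. Every other node of the part joins its tree half-edge toward $Q$ with one of its other two half-edges.

A trail entering the part through a non-tree half-edge other than a gate can only move toward $Q$. It ends on reaching $Q$ at the latest. Hence every non-tree edge is the first or last non-tree edge of its new trail. A new trail therefore consists of $O(1)$ old trails. □

### A.7 Proof of Proposition 4

With RF, let each edge choose one endpoint as its *anchor*, and measure distances between edges at their anchors. Each construction below uses fresh random bits.

**Proposition 4.** *With random features, the following are possible.*

*(a) For fixed $\ell$, in $O(1)$ layers each edge obtains a uniform random string, its tag. Edges pairwise more than $\ell$ apart have independent tags. For every $t$, the $t$-bit prefixes of all tags at a node can be described with $(1+1/\ell)\frac D2t+O(1)$ bits.*

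*(b) Let $\log n\le T=O(\log n)$, $r\ge1$, $\eta>0$ and $(2r/R)^\eta\le1/8$. In $O(R\log n)$ layers each node $v$ obtains a $T$-bit string $y(v)$ such that, w.h.p. over some auxiliary randomness, two properties hold given that randomness. Nodes pairwise more than $6R\ln n$ apart have independent uniform strings. On each ball of radius $r$, all but $\eta T$ coordinates of $y$ are constant.*

*(c) Suppose each provisional edge name is used at most $M\ge2$ times, and only by edges within distance $R\ge1$ of each other. Then $O(R)$ layers and $O(\log(M\log n))$ extra bits per name make all names distinct w.h.p.*

*Proof.* (a) Give each node $D$ ports, one for each incident edge and the rest idle. Leaving through an idle port returns to the node through the same port. Consider all $\ell$-step walks that never leave through the port by which they just arrived.

Exactly $(D-1)^{\ell-1}$ walks use a given port at a given step. In total, each edge is traversed $p=2\ell(D-1)^{\ell-1}$ times, and each node is visited $q=(\ell+1)D(D-1)^{\ell-1}$ times.

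For every walk and every $k\ge1$, the starting node draws a fresh string and gives it to the edges that the walk traverses at least $k$ times. Each edge receives $p$ strings. It interleaves them, in an order independent of their values, to form its tag. Edges that share a string lie on a common walk, which gives the independence.

A walk traverses an edge at $v$ no more often than it visits $v$. So the edges at $v$ hold at most $q$ different strings. Store $\lceil t/p\rceil$ bits of each, together with the interleaving patterns.

(b) For each coordinate independently, use the partition of Miller et al. (2013). Each node $w$ draws a standard exponential variable $E_w$, and $v$ chooses the center $w$ maximizing $E_w-\operatorname{dist}(v,w)/R$. It then copies a fresh random bit from that center. The variables $E_w$ are the auxiliary randomness. W.h.p. all are at most $3\ln n$, so centers lie within distance $3R\ln n$. This gives the depth bound and the independence.

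For all real $\theta$ and $x\ge0$, we have $\Pr(E_w>\theta+x)\ge e^{-x}\Pr(E_w>\theta)$. Summing over $w$, the winner at $v$ leads by more than $2r/R$ with probability at least $1-2r/R$. In that case all of $B_r(v)$ chooses it. So some ball is split in more than $\eta T$ coordinates with probability at most $n2^T(2r/R)^{\eta T}\le1/n$.

(c) Each edge draws every element of $\{1,\dots,\lceil6M\ln n\rceil\}$ independently with probability $1/M$. It appends the least element drawn by it and by no other edge of the same name. Each element qualifies with probability at least $1/(3M)$, so an edge fails with probability at most $n^{-2}$. □

### A.8 Proof of Theorem 1

**Theorem 1.** *With identity features, every reconstructable GNN has*
$$b\ge D\log n-O(L+1).$$
*Two layers achieve $D\log n+O(1)$ bits, and $O(\log n)$ layers achieve $(\lfloor D/2\rfloor+1)\log n+O(1)$ bits.*

*Proof.* With two layers, name an edge by its smaller endpoint and its rank among the edges at that endpoint. With $O(\log n)$ layers, apply Proposition 3, and let $c$ bound the trail lengths. Name an edge by the least identity $w$ on its trail and its rank among the edges inside $B_c(w)$. These names are distinct and have the stated cost. We turn to the lower bound.

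**Step 1: intersecting families.** A *view* is a copy of the rooted tree $B_{L+1}(v)\subset\mathbb T$ with distinct identities. It determines the embeddings of the root and its neighbors, and hence its *threshold* $\min_{u\in N(v)}S(\mathbf h_v,\mathbf h_u)$.

For an embedding $x$ and a score value $t$, let $\mathcal F_{x,t}$ consist of the identity sets of views with root embedding $x$ and threshold at most $t$. If $S(x,y)\ge t$, then every member of $\mathcal F_{x,t}$ meets every member of $\mathcal F_{y,t'}$, for any $t'$. Otherwise two disjoint views, padded with isolated nodes, would violate (1).

A *blocker* of a family is a set of at most $s$ identities that meets all its members. A *core* is a set that meets all blockers. Every member of the family is a core.

For the two families above, each member of the second is a blocker of the first. So a core of the first with size at most $s$ is a blocker of the second. It therefore meets every core of the second.

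**Step 2: few cores are minimal.** Fix $x$. We claim that at most $s^k$ sets of size $k$ are inclusion-minimal cores of some $\mathcal F_{x,t}$.

For a set $J$, take the largest score value $t$ for which $J$ is not a core of $\mathcal F_{x,t}$, if there is one. Fix a blocker $Q_J$ of that family disjoint from $J$. The families increase with $t$, so $Q_J$ blocks every $\mathcal F_{x,t}$ for which $J$ is not a core.

If $K$ is a minimal core and $J\subsetneq K$, then $K$ must meet $Q_J$. Thus $K$ can be built from the empty set in $k$ steps, with at most $s$ choices at each step. This proves the claim.

Let $M=C^{L+1}$ for a large integer constant $C$, and suppose that $b<D\log(n/(2sM))$. Then $2sM<n$. In a random $M$-subset of $[n]$, the expected number of minimal cores of size at least $D$ is at most
$$2^b\sum_{k\ge D}(sM/n)^k<1.$$
Fix an $M$-subset $\Pi$ that contains none.

**Step 3: an impossible orientation.** Each node of $\mathbb T$ draws every element of $\Pi$ independently with probability $s^{-2}$. Its identity is the least element drawn by it and by no other node within distance $2L+3$. It fails to obtain one with probability at most $e^{-M/(3s^2)}$.

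If no node of $B_{L+1}(v)$ fails, this ball is a view, with some threshold $t$. Let $K_v$ be the lexicographically first minimal core of $\mathcal F_{\mathbf h_v,t}$ among the identities of the view. Then $|K_v|\le D-1$.

If no node of $W_{L+1}(uv)$ fails, then $K_u\cap K_v\ne\emptyset$ by Step 1. The least common element is the identity of a unique node in $W_{L+1}(uv)$. Point $uv$ toward the side containing that node. Orient all other edges by the tie-breakers.

Suppose no node of $B_{L+2}(v)$ fails. Edges pointing out of $v$ then use nodes in different branches, and so different elements of $K_v$. Hence $v$ has outdegree at most $D-1$.

This rule has radius $3L+4$ and gives outdegree $D$ with probability at most $Ds\,e^{-M/(3s^2)}$. For large $C$ this contradicts Proposition 1(a). Therefore $b\ge D\log(n/(2sM))=D\log n-O(L+1)$. □

### A.9 Proof of Theorem 2

**Theorem 2.** *With random features, every reconstructable GNN with $L=o(\log n)$ has $b\ge(D-o(1))\log n$. For every fixed $\varepsilon>0$, one can achieve*

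*(a) $(D+\varepsilon)\log n$ bits with $O(1)$ layers;*

*(b) $(D/2+1+\varepsilon)\log n$ bits with $O(\log n)$ layers;*

*(c) $(D/2+\varepsilon)\log n$ bits with $(\log n)^{O(1)}$ layers, if $D\ge4$.*

*Proof.* Suppose that $b\le\beta\log n$ for a fixed $\beta<D$. Apply Proposition 2, and reset to zero the loads of every node at which (i) fails. By symmetry and (iii), each load has expectation at least $1-5\varepsilon/2-o(1)$. By (i),
$$D(1-5\varepsilon/2-o(1))\le\beta+5D\varepsilon,$$
which is false for small $\varepsilon$. This proves the lower bound.

For the upper bounds, take the tags of Proposition 4(a) with $\ell$ large.

(a) Use the first $\lceil2\log n+\log\log n\rceil$ bits of the tag as a provisional name. By a union bound, w.h.p. no two edges more than $\ell$ apart share a name. Finish with Proposition 4(c).

For (b) and (c), put $t=\lceil\log n\rceil$. We use the following estimate. Among at most $D2^a$ edges, consider the $t$-sets whose members carry independent uniform strings of at least $a$ bits. The probability that some such set has all strings equal to a prescribed value is at most
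$$(D2^a)^t\,2^{-at}/t!=n^{-\omega(1)}.\tag{7}$$
This allows a union bound over polynomially many values and locations.

(b) Apply Proposition 4(b) with $T=\lceil\log n+\log\log n\rceil$, $r=1$, a small constant $\eta$, and a large constant $R$. The provisional name of an edge consists of $\lceil\log n\rceil$ tag bits and the string of its anchor.

A node stores the tag prefixes, its own string, and the at most $\eta T$ positions where each neighbor's string differs from it. For suitable $\ell$ and $\eta$, this takes at most $(D/2+1+\varepsilon/2)\log n$ bits.

W.h.p. no two edges more than $6R\ln n$ apart share a name. By (7), w.h.p. no $t$ edges pairwise more than $\ell$ apart share a tag prefix, so each name is used $O(\log n)$ times. Finish with Proposition 4(c).

(c) Fix a large integer $k$, and put $R_j=t^{2j}$. For $1\le j\le k+1$, define
$$a_j(v)=\Big\lceil\frac1{R_j}\sum_{R_j<r\le2R_j}\log|B_r(v)|\Big\rceil,$$
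and set $a_{k+2}=\lceil(1+2/k)\log n\rceil$. These numbers are nondecreasing in $j$. For $j\le k+1$,
$$|B_{R_j}(v)|\le2^{a_j(v)}\le2|B_{2R_j}(v)|.$$
For adjacent $u,v$, the inclusion $B_r(u)\subseteq B_{r+1}(v)$ shows that $|a_j(u)-a_j(v)|\le1$.

For $1\le j\le k$, obtain strings $y_j$ from Proposition 4(b) with $T=2a_{k+2}$, $r=4R_j$, $R=R_j\sqrt{\log n}$ and $\eta=o(1)$. They are independent at pairwise distances above $R_{j+1}/2$.

The provisional name of an edge with anchor $v$ has three parts:

- the vector $a=(a_j(v))_j$;
- the first $a_2$ bits of the tag;
- the first $2(a_{j+2}-a_{j+1})$ bits of $y_j(v)$, for each $1\le j\le k$.

Store the names at a node as in (b). Since $D\ge4$, the number of bits is
$$(1+1/\ell)\tfrac D2a_2+2(a_{k+2}-a_2)+o(\log n)\le\big((1+1/\ell)\tfrac D2+\tfrac4k+o(1)\big)\log n.$$

*Distant edges.* Fix one of the $n^{o(1)}$ possible vectors $a$, and choose $j\le k$ with $a_{j+1}-a_j\le t/k$. Among the nodes with vector $a$, take a maximal set at pairwise distances above $4R_j$. Their balls of radius $2R_j$ are disjoint, so this set has at most $2n2^{-a_j}$ members.

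Suppose two edges with vector $a$, more than $R_{k+1}$ apart, share a name. They lie within $4R_j$ of two members of this set, which are more than $R_{k+1}/2$ apart. The prefixes of $y_j,\dots,y_k$ at these two members have total length $2(a_{k+2}-a_{j+1})$, and they differ in only $o(\log n)$ positions. The probability that such a pair exists is at most
$$n^{o(1)}\,(n2^{-a_j})^2\,2^{-2(a_{k+2}-a_{j+1})}\le n^{-2/k+o(1)}.$$
So w.h.p. equal names occur only within distance $R_{k+1}$.

*Nearby edges.* Put $\rho_0=\ell$ and $\rho_j=R_{j+1}$ for $j\ge1$. For $0\le j<k$, the *level-$j$ name* omits the strings $y_i$ with $i>j$. It contains at least $a_{j+2}$ random bits, and these are independent for edges pairwise more than $\rho_j$ apart.

At most $D2^{a_{j+2}}$ edges lie within $\rho_{j+1}$ of an edge $e$ with vector $a$. By (7), w.h.p. no $t$ of them that are pairwise more than $\rho_j$ apart share the level-$j$ name of $e$. Take a maximal such separated subset and use induction on $j$. It follows that only $O(t^{j+1})$ edges within $\rho_{j+1}$ of $e$ share its level-$j$ name.

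At $j=k-1$, this shows that each name is used $O(t^k)$ times. Proposition 4(c) finishes the construction in $O(R_{k+1})$ layers. □

### A.10 Proof of Theorem 3

**Theorem 3.** *With identity and random features together, every reconstructable GNN has $b\ge(D-o(1))\log n$ if $L=o(\log\log n)$, and $b\ge(\lfloor D/2\rfloor+1-o(1))\log n$ if $L=o(\log n)$. Conversely, $O(\log\log n)$ layers achieve $(\lfloor D/2\rfloor+1)\log n+O(1)$ bits.*

*Proof.* For the upper bound, use the names of Theorem 1 with the randomized version of Proposition 3.

For the lower bounds, let $k\le D$ be an integer, and suppose that $b\le\beta\log n$ for a fixed $\beta<k$. Apply Proposition 2 with $\varepsilon$ so small that $k(1-3\varepsilon)>\beta+5D\varepsilon$. Point each edge out of the endpoint with the larger load. This is a rule of radius $L$. By (i) and (ii), a node has outdegree at least $k$ with probability at most $n^{-\varepsilon+o(1)}$.

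For $k=D$ and $L=o(\log\log n)$, this contradicts Proposition 1(a). For $k=\lfloor D/2\rfloor+1$ and $L=o(\log n)$, it contradicts Proposition 1(b). □

### A.11 Proof of Corollary 1

**Corollary 1.** *Fix $D/2+1<\beta<D$. The least depth of a GNN that is reconstructable with $\beta\log n$ bits is $\Theta(\log n)$ with IF, $\Theta(\log n)$ with RF, and $\Theta(\log\log n)$ with both. The lower bounds of Theorems 1–3 hold even when the input is known to be a forest.*

*Proof.* The first statement combines the three theorems. For the second, condition (1) was used only on disjoint unions of trees. □

## B Discussion

### B.1 Adjacency Labeling

Labels that determine adjacency were studied by Kannan et al. (1992). For an encoder that sees the whole graph, the optimal length is $\frac D2\log n+O(1)$, by Butler (2009) for even $D$ and Alon & Nenadov (2017) for all $D$. For bounded-degree forests it is $\log n+O(1)$ (Chung, 1990). Kaplan & Solomon (2018) maintain labels of logarithmic order in distributed networks of bounded arboricity.

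We know of no earlier lower bound for local encoders beyond the counting bound. Theorems 1 and 2 show that sublogarithmic depth costs a factor of two on general bounded-degree graphs, and a factor of $D$ on forests. Theorem 2(c) recovers the leading term of Alon and Nenadov, for $D\ge4$, with polylogarithmic depth and no identities. Its use of ball volumes to allot bits to scales is inspired by measured descent (Krauthgamer et al., 2005).

### B.2 Distributed Orientation

Sinkless orientation takes $\Theta(\log n)$ deterministic rounds and $\Theta(\log\log n)$ randomized rounds (Brandt et al., 2016; Chang et al., 2019; Ghaffari & Su, 2017). The degree splitting of Ghaffari et al. (2017) already yields labels of about $(\lfloor D/2\rfloor+2)\log n$ bits, by listing a node and its out-neighbors. Proposition 3 refines their path contraction to save one identity.

The main new step is the converse: every short embedding, however it encodes the graph, yields an orientation of small outdegree. Two standard ideas enter Theorem 1. The branching count of cores goes back to Erdős & Lovász (1975), and the use of a small pool of locally distinct identities follows Linial (1992) and Chang et al. (2019).

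### B.3 Entropy Inequalities

For factors of i.i.d. on $\mathbb T$, neighbors share at most a $2/D$ fraction of their entropy (Bowen, 2010; Backhausz & Szegedy, 2018). Csóka et al. (2020) prove this by revealing the inputs in random order. Step 3 of Proposition 2 is a pointwise version of their argument. Its polynomially small failure probability is what permits the comparison with Proposition 1. Step 1 adapts the spread approximations of Kupavskii & Zakharov (2024).

### B.4 Feature Initialization

Random features are usually treated as a substitute for identities (Sato et al., 2021), and the GRNN paper uses NORF in this role. Corollary 1 shows that, for embedding size, neither feature alone matches the pair.

The factor of two comes from requiring exact reconstruction. In Theorem 2(a), shorten the tags to $(1+\varepsilon)\log n$ bits and resolve only the collisions within distance $\ell$. The size falls to $(D/2+O(\varepsilon))\log n$ bits, and only $O(n^{1-\varepsilon})$ pairs are misclassified in expectation. An AUC score, as used in the GRNN paper, would barely register these errors.

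Our upper bounds use unrestricted layers, and we make no claim that training finds them. The entries of Table 2 marked $\le$ remain undetermined. In particular, we do not know whether identity features alone reach $D/2$ at polylogarithmic depth.
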